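\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\bethe}{bethe}
\DeclareMathOperator{\ssink}{scaledsinkhorn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\capa}{Cap}

\title{A Determinantal Correction to the Sinkhorn Permanent\\
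and a Local Limit Theorem for Stable Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anari, Charikar, Shiragur and Sidford showed that the Bethe and scaled Sinkhorn permanents of an $N\times N$ matrix of non-negative rank $k$ lose a factor of $\exp(\Theta(k\log(2N/k)))$ in the worst case. We give a formula for the loss on each individual matrix. Let $A$ be non-negative with positive permanent, let $Q$ be its doubly stochastic scaling, and let $H$ be the matrix $-Q^\top Q$ with its diagonal replaced by ones. We prove that
\[
\perm(A)=\ssink(A)\cdot\det(H)^{-1/2}\cdot\exp\big(O(\|Q\|_F^2)\big).
\]
Since $\|Q\|_F^2\le\rank(A)$, this gives a deterministic polynomial time $2^{O(k)}$-approximation to the permanent of non-negative matrices of ordinary rank $k$, whatever their size. It also determines the logarithm of the scaled Sinkhorn approximation ratio of every such $A$ up to a universal constant factor.

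Our main tool is a local limit theorem that holds uniformly in the dimension. If a random vector $X\in\Z^k$ has a real stable generating polynomial, an integer mean and covariance $\Sigma$, then $\Pr[X=\E X]$ equals $\det(I+2\pi\Sigma)^{-1/2}$ up to a factor $2^{O(k)}$, regardless of the degree. The factor is $2^{o(k)}$ when all but $o(k)$ eigenvalues of $\Sigma$ tend to infinity. This is a two-sided refinement of Gurvits's capacity inequality.
\end{abstract}

\section{Introduction}

The permanent of a non-negative matrix can be approximated to any accuracy in randomized polynomial time \cite{JSV04}. Deterministic algorithms are much weaker, and the standard ones output the value of a convex program. The scaled Sinkhorn permanent of an $N\times N$ matrix is within $e^N$ of the permanent \cite{LSW00}, and the Bethe permanent \cite{Von13} is within $2^{N/2}$ \cite{AR19}. Recent algorithms reach $e^{o(N)}$ \cite{KLM26}.

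The matrices that arise in statistics are often large but simple. For example, the likelihood of the profile of a sample is proportional to the permanent of a matrix with few distinct columns. With this application in mind, Anari, Charikar, Shiragur and Sidford \cite{ACSS20} asked whether something finer than the dimension controls the error of the convex programs. For matrices of non-negative rank $k$ they bounded the error of both programs by $\exp(O(k\log(2N/k)))$, and they gave a matching example.

This leaves two questions. The bound still grows with $N$, and it describes only the worst matrix of each rank. \emph{Can the dimension be removed from the approximation factor altogether? And what determines the error on a given matrix?}

We answer both questions with one formula. Let $Q$ be the doubly stochastic scaling of $A$. The number $r=\|Q\|_F^2$ is the stable rank of $Q$. It is at most the ordinary rank of $A$, and hence at most the non-negative rank. We show that the ratio of the permanent to the scaled Sinkhorn permanent is the inverse square root of an explicit determinant, up to a factor $e^{O(r)}$. No assumption is made on the entries, the zero pattern or the spectral gap.

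The formula rests on a statement about real stable polynomials. Gurvits's inequality \cite{Gur08,Gur15} compares a coefficient $p_\alpha$ of such a polynomial with a convex relaxation called capacity. In $k$ variables it leaves a gap of about $\prod_{a=1}^k\sqrt{1+2\pi\alpha_a}$, which grows with the degree. A saddle point calculation predicts that the true ratio is a Gaussian determinant. We prove that this prediction is always correct within $2^{O(k)}$, and within $2^{o(k)}$ when the variance is large in most directions. As a further consequence, the maximum entropy Gaussian estimate of Barvinok and Hartigan \cite{BH10}, in a regularized form, counts $m\times n$ zero-one matrices within $2^{O(m+n)}$ for all feasible margins.

\paragraph{Organization of the paper:} Section~\ref{sec:prelim} fixes notation and lists the known results that we use. Section~\ref{sec:results} states our results and discusses related work. Section~\ref{sec:llt} proves the local limit theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} bound the permanent from below and from above, and Section~\ref{sec:combine} derives the corollaries.

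\subsection{Overview of Techniques}

To estimate $\Pr[X=\alpha]$ we multiply the law of $X$ by $\exp(-t|X-\alpha|^2/2)$ and tilt it so that the mean stays at $\alpha$. This is a deterministic relative of Eldan's stochastic localization \cite{Eld13}, and it preserves stability. For a Gaussian law the covariance would satisfy $\dot\Sigma=-\Sigma^2$. In general there are extra terms, made of third and fourth cumulants. We bound these cumulants by the covariance, with constants that depend on neither the dimension nor the degree. It follows that the Gaussian calculation is off by only $O(kT)$ at time $T$, however ill-conditioned $\Sigma$ is. By then no coordinate has variance above $1/T$, and simpler estimates finish the proof.

A direct application to the permanent would use $N$ variables and lose $2^{O(N)}$. For the lower bound we instead split the columns into $O(r)$ blocks. A blockwise van der Waerden inequality handles the assignments inside the blocks, and the local limit theorem handles the number of rows sent to each block. The blocks must capture all small eigenvalues of $H$ at once. We find them by solving a facility location problem in a spectral embedding of the columns.

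For the upper bound we write the permanent as a complex Gaussian integral over the $O(r)$ leading singular directions of $Q$. The other directions are represented by bounded random variables, at a cost of $e^{O(r)}$. The integrand concentrates on vectors whose entries have modulus near one. The real part of such a vector nearly determines its imaginary part up to signs, which is why the determinant appears with exponent $-1/2$.

\section{Preliminaries}\label{sec:prelim}

We write $O(x)$ for a quantity of either sign whose absolute value is at most a universal constant times $x$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\preceq$ is the Loewner order, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The derivative in direction $v$ is $\partial_v$, and $\partial_a=\partial_{e_a}$.

\begin{defn}
For a non-negative $N\times N$ matrix $A$, let $\mathrm U(A,P)=\sum_{i,j}P_{ij}\log(A_{ij}/P_{ij})$. With $P$ ranging over doubly stochastic matrices,
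\[
\ssink(A)=\max_P e^{\mathrm U(A,P)-N},\qquad
\bethe(A)=\max_P e^{\mathrm U(A,P)}\prod_{i,j}(1-P_{ij})^{1-P_{ij}}.
\]
\end{defn}

\begin{lemma}[\cite{Gur11}, using \cite{Sch98}]\label{lem:bethe}
Every non-negative $A$ satisfies $\bethe(A)\le\perm(A)$.
\end{lemma}

Suppose $\perm(A)>0$, and let $A^\circ$ be obtained by setting to zero the entries that lie in no perfect matching of the support. By \cite{SK67} there is a unique doubly stochastic matrix of the form $Q=D_1A^\circ D_2$ with $D_1,D_2$ positive diagonal. We call $Q$ the \emph{doubly stochastic scaling} of $A$. A doubly stochastic $P$ supported on $A$ is supported on $A^\circ$, so
\begin{equation}\label{eq:UKL}
\mathrm U(A,P)=-\log\det(D_1D_2)-\KL(P\|Q),\qquad \KL(P\|Q)=\sum_{i,j}P_{ij}\log\frac{P_{ij}}{Q_{ij}}.
\end{equation}
Hence $Q$ maximizes $\mathrm U(A,\cdot)$, and
\begin{equation}\label{eq:scaling}
\perm(A)=\ssink(A)\cdot e^N\perm(Q).
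\end{equation}

\begin{defn}\label{def:H}
For a doubly stochastic matrix $Q$, put
\[
B=Q^\top Q,\qquad L=I-B,\qquad D=\diag(B_{11},\dots,B_{NN}),\qquad H=L+D,\qquad r=\tr B=\|Q\|_F^2.
\]
\end{defn}

The matrix $B$ is doubly stochastic and $0\preceq B\preceq I$. Thus $L$ is a graph Laplacian with $0\preceq L\preceq I$, and $1\le r\le\rank(Q)$. After permuting rows and columns, $A$ is block triangular and $A^\circ$ is its block diagonal part. Therefore
\begin{equation}\label{eq:rank}
r\le\rank(A^\circ)\le\rank(A).
\end{equation}
Lemma~\ref{lem:green} will show that $H$ is positive definite.

\subsection{Stable polynomials}

A real polynomial is \emph{stable} if it has no zero at which all variables have positive imaginary part. We call a finitely supported random vector $X\in\Z^k$ \emph{strongly Rayleigh} if $\E\prod_a x_a^{X_a}$ is a stable polynomial divided by a monomial.

\begin{lemma}[Closure properties \cite{BB09,BBL09}]\label{lem:closure}
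The class consisting of $0$ and the stable polynomials with non-negative coefficients contains all non-negative affine forms. It is closed under:
\begin{enumerate}
\item products, and replacing a variable by a non-negative constant or a positive multiple of a variable;
\item taking the coefficient of $x_a^j$;
\item homogenization, and the reflection $p\mapsto (\prod_a x_a)^{\deg p}\,p(1/x_1,\dots,1/x_k)$;
\item the linear map $x_a^j\mapsto e^{-tj^2/2}x_a^j$, for any $a$ and $t\ge0$.
\end{enumerate}
\end{lemma}

Item 4 is Laguerre's multiplier sequence, which acts on multivariate polynomials by \cite{BB09}. By items 2 and 3 the class is also closed under taking the homogeneous part of a given degree.

\begin{lemma}[Helton--Vinnikov \cite{HV07}, in the form of \cite{LPR05}]\label{lem:HV}
Let $p$ be stable and homogeneous of degree $d$, with non-negative coefficients and $p(\one)=1$. For any real vectors $u,v$ there are real symmetric $d\times d$ matrices $U,V$ with
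\[
p(s_0\one+s_1u+s_2v)=\det(s_0I+s_1U+s_2V).
\]
\end{lemma}

Since $p$ has no zero in the open positive or negative orthant, the eigenvalues of $U$ lie between the smallest and largest entries of $u$. The same holds for $V$ and $v$.

\begin{lemma}[\cite{Gur08}]\label{lem:gurvits}
Let $p$ be stable and homogeneous of degree $n$ in $n$ variables, with non-negative coefficients. Its coefficient of $x_1\cdots x_n$ is at least $\frac{n!}{n^n}\inf_{x>0}p(x)/(x_1\cdots x_n)$.
\end{lemma}

\section{Results}\label{sec:results}

Our first result is the formula for the permanent.

\begin{theorem}[Determinantal correction to the Sinkhorn permanent]\label{thm:perm}
Let $A$ be a non-negative square matrix with $\perm(A)>0$. Let $Q$ be its doubly stochastic scaling, and let $H$ and $r$ be as in Definition~\ref{def:H}. Then
\[
\perm(A)=\ssink(A)\cdot\det(H)^{-1/2}\cdot e^{O(r)}.
\]
\end{theorem}

For the direct sum of $k$ all-ones blocks of size $m$, which is the extremal example of \cite{ACSS20}, we have $r=k$ and $\det(H)=m^{-k}(1+1/m)^{(m-1)k}$. The determinant supplies the missing factor $m^{k/2}$. As $m\to\infty$ the remaining ratio tends to $(2\pi e)^{k/2}$, so the error term has the right order.

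\begin{cor}[Approximation independent of the dimension]\label{cor:alg}
A deterministic polynomial time algorithm approximates the permanent of every non-negative rational matrix of rank $k$ within a factor $2^{O(k)}$.
\end{cor}

The running time is a fixed polynomial, and no factorization of the matrix is needed. A factor $\exp(O(k^{1-\delta}))$ for a constant $\delta>0$ would give a deterministic fully polynomial approximation scheme for all non-negative permanents, by taking direct sums of many copies. The matrix in the profile likelihood of an $n$-sample has $O(\sqrt n)$ distinct columns \cite{ACSS20}, so for a given distribution the formula estimates that likelihood within $2^{O(\sqrt n)}$. We do not address maximization over distributions.

\begin{cor}[The Sinkhorn and Bethe errors of a given matrix]\label{cor:ratio}
In the setting of Theorem~\ref{thm:perm}, put $\Delta=-\log\det H$. Then $0\le\Delta\le r\log(N/r)+8r$, and
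\[
\log\frac{\perm(A)}{\ssink(A)}=\Theta(r+\Delta),\qquad
\log\frac{\perm(A)}{\bethe(A)}=\frac\Delta2+O(r).
\]
\end{cor}

The theorem is also informative at full rank. A simple $d$-regular bipartite graph with $N$ vertices on each side has $r=N/d$, so it has $(d/e)^N\det(H)^{-1/2}e^{O(N/d)}$ perfect matchings.

Our second result is the local limit theorem. For a $k\times k$ matrix $\Sigma\succeq0$ define
\[
\err(\Sigma)=\sqrt{k\cdot\tr\big((I+\Sigma)^{-1}\big)}\ \le\ k .
\]

\begin{theorem}[Local limit theorem for stable polynomials]\label{thm:llt}
There is a universal constant $C$ such that every strongly Rayleigh $X\in\Z^k$ with covariance matrix $\Sigma$ satisfies
\[
\max_{\beta\in\Z^k}\Pr[X=\beta]\le\det(I+2\pi\Sigma)^{-1/2}\,e^{C\err(\Sigma)}.
\]
If moreover $\E X\in\Z^k$, then
\[
\Pr[X=\E X]\ge\det(I+2\pi\Sigma)^{-1/2}\,e^{-C\err(\Sigma)}.
\]
\end{theorem}

To read this as a statement about coefficients, let $p$ be stable with non-negative coefficients and let $\alpha\in\Z^k$. Suppose $\capa_\alpha(p)=\inf_{y}p(e^y)e^{-\ip{\alpha}{y}}$ is attained, and let $\Sigma$ be the Hessian of $\log p(e^y)$ at a minimizer. The law proportional to $p_\beta e^{\ip{\beta}{y}}$ then has mean $\alpha$ and covariance $\Sigma$, so
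\[
p_\alpha=\capa_\alpha(p)\cdot\det(I+2\pi\Sigma)^{-1/2}\cdot e^{O(\err(\Sigma))}.
\]
We have $\err(\Sigma)=o(k)$ if all but $o(k)$ eigenvalues tend to infinity, and $\err(\Sigma)=o(1)$ if $\lambda_{\min}(\Sigma)/k^2\to\infty$. We do not claim that this rate is optimal.

For an application, fix a loopless multigraph on $k$ vertices and a reference orientation. Given $z\in[0,1]^{E}$, let each edge $e$ keep its direction independently with probability $z_e$. Write $h(z)$ for the entropy of this random orientation, and $L_z$ for the Laplacian with edge weights $z_e(1-z_e)$.

\begin{cor}[Orientations and zero-one matrices]\label{cor:orient}
Let $\alpha$ be the outdegree sequence of some orientation, and let $z$ maximize $h$ subject to the expected outdegrees being $\alpha$. The number of orientations with outdegree sequence $\alpha$ is
\[
e^{h(z)}\det(I+2\pi L_z)^{-1/2}e^{O(\err(L_z))}.
\]
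\end{cor}

For $K_{m,n}$ this counts zero-one matrices with any feasible row and column sums within $2^{O(m+n)}$. Subgraphs of $K_{m,n}$ allow any pattern of forbidden entries.

\subsection{Related work}

\paragraph{Permanent approximations:} The factor $2^{N/2}$ was improved in \cite{Ana26,NP26}, then to $(1+\varepsilon)^N$ by Dong and Jain \cite{DJ26} and to $e^{o(N)}$ by Kudria, Luo and Majid \cite{KLM26}. These guarantees are in terms of $N$, and they are stronger than ours when $r$ is proportional to $N$. Barvinok \cite{Bar96} computes permanents of rank $k$ exactly in time $N^{O(k)}$. Lavi \cite{Lav26} studies the largest permanent of a stochastic matrix of given rank, and the second inequality in \eqref{eq:rank} appears there. Wu and Vontobel \cite{WV26} analyze the Bethe ratio of positive block-structured matrices.

The closest precursor of Theorem~\ref{thm:perm} is McCullagh's asymptotic formula $\perm(Q)\sim N!\,N^{-N}\det(I+\one\one^\top/N-Q^\top Q)^{-1/2}$ \cite{McC14}, which concerns matrices with moderate entries and a spectral gap. This expression is infinite for any direct sum, and the diagonal term $D$ in $H$ is what makes a uniform statement possible. Han and Niles-Weed \cite{HN24} use complex Gaussian integrals to bound permanents of positive semidefinite doubly stochastic matrices by spectral quantities. Our upper bound starts from the same classical representation.

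\paragraph{Capacity and limit theorems:} Capacity bounds for general coefficients, with applications to matrices with given margins, appear in \cite{Gur15,BLP23}. Barvinok \cite{Bar10} showed that $e^{h(z)}$ counts zero-one matrices within $(mn)^{O(m+n)}$. The Gaussian correction is due to Barvinok and Hartigan \cite{BH10,BH13}, who obtain asymptotically exact formulas under regularity conditions on the margins. For Eulerian orientations, Isaev, McKay and Zhang \cite{IMZ24} proved an upper bound involving the inverse square root of the number of spanning trees. Central limit theorems for strongly Rayleigh vectors in fixed dimension appear in \cite{GLP17,MS19}. Lemma~\ref{lem:cumulant}(2) is a Sz\'asz-type inequality, and Knese \cite{Kne19} derives such inequalities from determinantal representations.

\paragraph{Comparison to \cite{ACSS20}:} That paper bounds the permanent above by an entropy argument, and below by the convex programs themselves. Since its bound is tight for those programs, removing the logarithm requires a new estimator and new inequalities in both directions. Corollary~\ref{cor:ratio} recovers its bound on permanents, with the stable rank of $Q$ in place of the non-negative rank.

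\section{The local limit theorem for stable polynomials}\label{sec:llt}

This section proves Theorem~\ref{thm:llt}. We first bound cumulants and characteristic functions by the covariance. We then analyze the localization flow, and finally stop it at a suitable time.

\subsection{Cumulants and characteristic functions}

Write $\kappa_3(u,v,v')$ for the joint cumulant of $\ip uX,\ip vX,\ip{v'}X$, and define $\kappa_4$ similarly. Put $X_0=-\sum_{a=1}^kX_a$ and $w_{ab}=-\Cov(X_a,X_b)$ for distinct $a,b\in\{0,\dots,k\}$. Vectors in $\R^k$ are given the extra coordinate $v_0=0$. Since $\sum_{a=0}^kX_a$ is constant,
\begin{equation}\label{eq:laplacian}
\|v\|_\Sigma^2=\sum_{0\le a<b\le k}w_{ab}(v_a-v_b)^2.
\end{equation}

\begin{lemma}\label{lem:cumulant}
Let $X\in\Z^k$ be strongly Rayleigh with covariance $\Sigma$.
\begin{enumerate}
\item All $w_{ab}$ are non-negative.
\item For $\theta\in\R^k$ and $\zeta=(e^{\ii\theta_a}-1)_{a=1}^k$,
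\[
|\E e^{\ii\ip\theta X}|\le\exp\Big(-\sum_{a<b}w_{ab}\big(1-\cos(\theta_a-\theta_b)\big)\Big)=\exp\big(-\tfrac12\zeta^*\Sigma\zeta\big).
\]
\item For $v\in\R^k$, we have $\sum_{a=1}^k|\kappa_3(e_a,v,v)|\le2\|v\|_\Sigma^2$ and $\sum_{a=1}^k|\kappa_4(e_a,e_a,v,v)|\le14\|v\|_\Sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $X$ includes the coordinate $X_0$. After a translation, its generating polynomial $p$ is stable and homogeneous of some degree $d$, by Lemma~\ref{lem:closure}. Let $f=\log p$, with derivatives taken at $\one$. Expanding $\log\det(I+s_1U+s_2V)$ in Lemma~\ref{lem:HV} gives
\begin{equation}\label{eq:derivs}
\partial_u\partial_vf=-\tr UV,\qquad \partial_u\partial_v^2f=2\tr UV^2,\qquad
\partial_u^2\partial_v^2f=-4\tr U^2V^2-2\tr UVUV.
\end{equation}
For $(u,v)=(e_a,e_b)$ both matrices are positive semidefinite, so $w_{ab}=\tr UV\ge0$.

For item 2, write $u^2$ for the entrywise square. Then
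\[
\Var\ip uX=\partial_u^2f+\partial_{u^2}f=-\tr U^2+\ip{u^2}{\E X}.
\]
Take $u=\cos\theta$ and $v=\sin\theta$, so that $\ip{u^2+v^2}{\E X}=d$. Applying $s^2\le e^{s^2-1}$ to singular values,
\[
|p(e^{\ii\theta})|^2=|\det(U+\ii V)|^2\le e^{\tr U^2+\tr V^2-d}=e^{-\Var\ip uX-\Var\ip vX}.
\]
By \eqref{eq:laplacian} this is the claim.

For item 3, fix $a$ and put $\mathcal E_a=\sum_{b\ne a}w_{ab}(v_a-v_b)^2$. Adding a multiple of $\one$ to $v\in\R^{k+1}$ changes none of the quantities involved, so assume $v_a=0$. Under the law tilted by $e^{sX_a}$, the variance of $\ip vX$ is $\partial_v^2f+\partial_{v^2}f$ evaluated at $\one+(e^s-1)e_a$. Differentiate once and twice at $s=0$, and note that $\partial_a\partial_{v^2}f=-\mathcal E_a$. This gives
\[
\kappa_3(e_a,v,v)=\partial_a\partial_v^2f-\mathcal E_a,\qquad
\kappa_4(e_a,e_a,v,v)=\kappa_3(e_a,v,v)+\partial_a^2\partial_v^2f+\partial_a^2\partial_{v^2}f.
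\]
Use \eqref{eq:derivs} for the pair $(e_a,v)$, for which $0\preceq U\preceq I$. We get $\kappa_3(e_a,v,v)=2\tr UV^2-\mathcal E_a\ge-\mathcal E_a$. The vector $-X$ is also strongly Rayleigh, with the same covariance and the opposite third cumulants. Hence $|\kappa_3(e_a,v,v)|\le\mathcal E_a$, and so $\tr UV^2\le\mathcal E_a$. Both $\tr U^2V^2$ and $\tr UVUV$ lie in $[0,\tr UV^2]$, which gives $-6\mathcal E_a\le\partial_a^2\partial_v^2f\le0$.

The pair $(e_a,v^2)$ is represented by matrices $0\preceq U'\preceq I$ and $V'\succeq0$ with $\tr U'V'=\mathcal E_a$. Thus $\partial_a^2\partial_{v^2}f=2\tr U'^2V'\in[0,2\mathcal E_a]$. Altogether $|\kappa_4(e_a,e_a,v,v)|\le7\mathcal E_a$. Finally $\sum_a\mathcal E_a\le2\|v\|_\Sigma^2$ by \eqref{eq:laplacian}.
\end{proof}

\subsection{Gaussian localization}

Let $X$ be strongly Rayleigh with law $P$, mean $0$ and covariance $\Sigma$. For $t\ge0$ define the probability distribution
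\[
P_t(\beta)=Z_t^{-1}P(\beta)\exp\big(\ip{y_t}\beta-t|\beta|^2/2\big),
\]
where $y_t\in\operatorname{range}(\Sigma)$ is chosen so that $P_t$ has mean $0$. The origin is in the relative interior of the convex hull of the support. So $y_t$ exists and is unique, and it is smooth in $t$ by the implicit function theorem. By Lemma~\ref{lem:closure}, $P_t$ is strongly Rayleigh. Its covariance $\Sigma_t$ has the same range as $\Sigma$, and
\begin{equation}\label{eq:Z}
P(0)=Z_tP_t(0),\qquad Z_0=1,\qquad \frac{d}{dt}\log Z_t=-\frac12\tr\Sigma_t.
\end{equation}

\begin{lemma}\label{lem:late}
We have $\tr\Sigma_t\le k/t$ for $t>0$, and $P_T(0)\ge(T/2\pi)^{k/2}e^{-kT}$ for $T>0$.
\end{lemma}

\begin{proof}
Let $\vartheta(t)=\sum_{j\in\Z}e^{-tj^2/2}$ and $\gamma(j)=e^{-tj^2/2}/\vartheta(t)$. The variance of $\gamma$ is $v(t)=-2(\log\vartheta)'(t)$. Poisson summation gives $\vartheta(t)=\sqrt{2\pi/t}\,\vartheta(4\pi^2/t)$. The last factor increases with $t$, so $v(t)\le1/t$. It is also at most $1+t$, because $e^{-x}\le1/x$.

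Let $\mu$ be the law of $X_a$ under $P_t$. Apply item 4 of Lemma~\ref{lem:closure} to the other variables only. This shows that $\mu/\gamma$ is, up to a shift, the coefficient sequence of a real-rooted polynomial. It is therefore unimodal, and $\{j:\mu(j)>\gamma(j)\}$ is a non-empty finite interval $[j_1,j_2]$. Hence
\[
\sum_j(j-j_1)(j-j_2)(\mu(j)-\gamma(j))\le0.
\]
Both laws have mean $0$, so $\mu$ has variance at most $v(t)$. Thus $\tr\Sigma_t\le kv(t)\le k/t$.

In particular $P_t(0)\to1$ as $t\to\infty$. By \eqref{eq:Z},
\[
\log P_T(0)=-\frac12\int_T^\infty\tr\Sigma_t\,dt\ge-k\log\vartheta(T)\ge\frac k2\log\frac T{2\pi}-kT.\qedhere
\]
\end{proof}

The next lemma shows that $Z_T$ is close to its value for a Gaussian law.

\begin{lemma}\label{lem:early}
For every $T>0$,
\[
\big|2\log Z_T+\log\det(I+T\Sigma)\big|\le9kT.
\]
If $X$ and $-X$ have the same law, then also $\Sigma_T\succeq e^{-7T}\Sigma(I+T\Sigma)^{-1}$.
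\end{lemma}

\begin{proof}
Let $g=\dot y_t$, and take all cumulants under $P_t$. The time derivative of the expectation of a function is its covariance with $\ip gX-|X|^2/2$. For linear and quadratic functions this gives
\begin{equation}\label{eq:flow}
v^\top\Sigma_tg=\frac12\sum_a\kappa_3(e_a,e_a,v)\quad\text{for all }v,\qquad \dot\Sigma_t=-\Sigma_t^2+R_3+R_4,
\end{equation}
where $R_3=\kappa_3(g,\cdot,\cdot)$ and $R_4=-\frac12\sum_a\kappa_4(e_a,e_a,\cdot,\cdot)$. By Lemma~\ref{lem:cumulant}, $-7\Sigma_t\preceq R_4\preceq7\Sigma_t$.

For $u\in\{\pm1\}^k$, the same lemma places the symmetric form $\kappa_3(u,\cdot,\cdot)$ between $-2\Sigma_t$ and $2\Sigma_t$. Hence $|\kappa_3(u,v,g)|\le2\|v\|_{\Sigma_t}\|g\|_{\Sigma_t}$. Averaging over uniform $u$, for any symmetric matrix $M$ we get
\[
|\tr MR_3|=|\E_u\kappa_3(u,Mu,g)|\le2\sqrt{\tr M\Sigma_tM}\;\|g\|_{\Sigma_t}.
\]
Taking $v=g$ in \eqref{eq:flow} gives $\|g\|_{\Sigma_t}^2=\frac12\tr R_3$. So the case $M=I$ and Lemma~\ref{lem:late} yield $\|g\|_{\Sigma_t}^2\le\tr\Sigma_t\le k/t$.

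Now put $c=T-t$, $M=c(I+c\Sigma_t)^{-1}$ and $F(t)=\log\det(I+c\Sigma_t)-2\log Z_t$. Then
\[
F'(t)=\tr M\dot\Sigma_t-\tr\big((I+c\Sigma_t)^{-1}\Sigma_t\big)+\tr\Sigma_t=\tr M(\dot\Sigma_t+\Sigma_t^2)=\tr M(R_3+R_4).
\]
We have $\tr M\Sigma_t\le k$ and $\tr M\Sigma_tM\le kc/4$. Therefore $|F'(t)|\le7k+k\sqrt{T/t}$, and $|F(T)-F(0)|\le9kT$. This is the first claim.

If $X$ is symmetric then $y_t=0$, so $R_3=0$. On $\operatorname{range}(\Sigma)$ the inverse $K_t$ of $\Sigma_t$ then satisfies $\dot K_t\preceq I+7K_t$. Integrating gives $K_T\preceq e^{7T}(K_0+TI)$, which is the second claim.
\end{proof}

\subsection{Stopping the flow}

Lemma~\ref{lem:late} bounds $P_T(0)$ from below. The following lemma will bound it from above.

\begin{lemma}\label{lem:fourier}
Let $Y\in\Z^k$ be strongly Rayleigh and $0<T\le1$. If $S$ is real symmetric with $0\prec S\prec I/T$ and $S\preceq\Cov(Y)+TI$, then
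\[
\Pr[Y=0]\le(T/2\pi)^{k/2}\det(TS)^{-1}e^{O(kT)}.
\]
\end{lemma}

\begin{proof}
We first claim that for every $z\in\C$,
\begin{equation}\label{eq:circle}
\frac1{2\pi}\int_0^{2\pi}e^{-|e^{\ii\theta}-z|^2/2T}d\theta\le\sqrt{T/2\pi}\;e^{O(T)}.
\end{equation}
With $\rho=|z|$, the left side is $e^{-(1-\rho)^2/2T}e^{-\rho/T}I_0(\rho/T)$, where $I_0$ is the modified Bessel function. For $\rho<1/2$ this is at most $e^{-1/(8T)}=O(T^{3/2})$. For $\rho\ge1/2$ use the standard estimate $e^{-x}I_0(x)=(2\pi x)^{-1/2}(1+O(1/x))$ for $x\ge1/2$, together with $\rho^{-1/2}e^{-(1-\rho)^2/2T}\le e^{|1-\rho|-(1-\rho)^2/2T}\le e^{T/2}$. This proves \eqref{eq:circle}.

Let $z\in\C^k$ have independent real and imaginary parts, each centered Gaussian with covariance $S^{-1}-TI$. For $\zeta\in\C^k$,
\[
\E_z e^{-|\zeta-z|^2/2T}=\det(TS)\,e^{-\zeta^*S\zeta/2}.
\]
The vector $\zeta$ of Lemma~\ref{lem:cumulant} has $|\zeta|^2\le4k$, so that lemma gives
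\[
|\E e^{\ii\ip\theta Y}|\le e^{2kT}\det(TS)^{-1}\E_ze^{-|\zeta-z|^2/2T}.
\]
Average over $\theta\in[0,2\pi]^k$, and apply \eqref{eq:circle} in each coordinate with center $1+z_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:llt}]
Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\Sigma$, and set $T=\err(\Sigma)/k\in(0,1]$. Then
\begin{equation}\label{eq:T}
kT=\frac1T\sum_i\frac1{1+\lambda_i}=\err(\Sigma).
\end{equation}

\emph{Lower bound.} Translate $X$ to have mean $0$. By \eqref{eq:Z} and Lemmas~\ref{lem:late} and~\ref{lem:early},
\[
\log P(0)\ge-\frac12\sum_i\log\big(2\pi(\lambda_i+1/T)\big)-6kT.
\]
Now use \eqref{eq:T} and $\log(2\pi(\lambda+1/T))\le\log(1+2\pi\lambda)+\frac{2\pi}{T(1+\lambda)}$.

\emph{Upper bound at $0$ for symmetric $X$.} Let $S=e^{-7T}((\Sigma+TI)^{-1}+TI)^{-1}$. The map $\lambda\mapsto\lambda/(1+T\lambda)$ is $1$-Lipschitz, so $S\preceq\Sigma_T+TI$ by Lemma~\ref{lem:early}. Apply Lemma~\ref{lem:fourier} to $P_T$ and Lemma~\ref{lem:early} to $Z_T$. This gives
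\[
\log P(0)\le-\frac12\sum_i\log\big(2\pi(\lambda_i+1/T)\big)+\sum_i\log\Big(1+\frac1{T(\lambda_i+T)}\Big)+O(kT).
\]
The first term is at most $-\frac12\log\det(I+2\pi\Sigma)$. Each summand in the second is at most $\frac2{T(1+\lambda_i)}$. For $\lambda_i\ge1$ this is clear, and otherwise it follows from $\log(1+T^{-2})\le1/T$. By \eqref{eq:T} the desired bound holds.

\emph{Upper bound in general.} For large $n$ let $Y_n=\sum_{a\ne b}\xi_{ab}(e_a-e_b)$, where $a,b\in\{0,\dots,k\}$, $e_0=0$, and the $\xi_{ab}\sim\mathrm{Bin}(n,w_{ab}/2n)$ are independent. The vector $Y_n$ is symmetric. It is strongly Rayleigh, since its generating function is a product of non-negative affine forms divided by a monomial. As $n\to\infty$, its covariance tends to $\Sigma$ by \eqref{eq:laplacian}, and its characteristic function tends to the bound in Lemma~\ref{lem:cumulant}(2). Fourier inversion and dominated convergence give $\Pr[X=\beta]\le\lim_n\Pr[Y_n=0]$ for every $\beta$. The bound for symmetric vectors is continuous in the covariance, so it passes to the limit.
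\end{proof}

\section{Lower bound for the permanent}\label{sec:lower}

In this section and the next, $Q$ is an $N\times N$ doubly stochastic matrix and $B,L,D,H,r$ are as in Definition~\ref{def:H}. We put $p(x)=\prod_i(Qx)_i$, so that $\perm(Q)$ is the coefficient of $x_1\cdots x_N$ in $p$.

For a partition of the columns into non-empty blocks $S_1,\dots,S_k$ of sizes $n_1,\dots,n_k$, let $W$ be the $N\times k$ membership matrix. Define
\[
G=W^\top W=\diag(n_1,\dots,n_k),\qquad \Gamma=I+W^\top LW.
\]
We first prove a lower bound for an arbitrary partition, and then construct a good partition.

\subsection{A lower bound for every partition}

\begin{lemma}\label{lem:block}
For every partition into $k$ blocks, $\perm(Q)\ge e^{-N}\sqrt{\det G/\det\Gamma}\;e^{O(k)}$.
\end{lemma}

\begin{proof}
Let $q$ be the sum of the terms of $p$ that have degree exactly $n_a$ in the variables of $S_a$, for every $a$. We claim that
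\begin{equation}\label{eq:blockvdw}
\perm(Q)\ge\prod_{a=1}^k\frac{n_a!}{n_a^{n_a}}\cdot\inf_{x>0}\frac{q(x)}{x_1\cdots x_N}.
\end{equation}
Let $q_a$ be the coefficient of $\prod_{j\in S_1\cup\dots\cup S_a}x_j$ in $q$, a polynomial in the remaining variables. Thus $q_0=q$ and $q_k=\perm(Q)$. Fix positive values for the variables in the blocks after $S_a$. As a polynomial in the variables of $S_a$, $q_{a-1}$ is obtained from $p$ in three steps. First extract the coefficient of $x_j$ for each $j$ in an earlier block. Then, for each $b>a$, multiply the values in $S_b$ by a new variable $z_b$ and extract the coefficient of $z_b^{n_b}$. Finally take the homogeneous part of degree $n_a$. By Lemma~\ref{lem:closure} the result is stable or zero. Lemma~\ref{lem:gurvits} gives
\[
q_a\ge\frac{n_a!}{n_a^{n_a}}\inf_{x_{S_a}>0}\frac{q_{a-1}}{\prod_{j\in S_a}x_j}.
\]
Since the fixed values were arbitrary, \eqref{eq:blockvdw} follows by induction.

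Now fix $x>0$. Let each row $i$ independently pick column $j$ with probability $Q^x_{ij}=Q_{ij}x_j/(Qx)_i$, and let $Y_a$ count the picks in $S_a$. Then $Y\in\Z^k$ is strongly Rayleigh, and $q(x)=p(x)\Pr[Y=n]$ with $n=(n_a)_a$. Write $\Sigma^x$ for its covariance. At $x=\one$ the mean is $n$ and the covariance is $W^\top LW$. The support of $Y$ does not depend on $x$, so $n$ is in the relative interior of its convex hull. Scaling each block of $x$ by a positive constant tilts the law of $Y$ and preserves $q(x)/\prod_jx_j$. We may therefore assume $\E Y=n$. Theorem~\ref{thm:llt} gives
\begin{equation}\label{eq:q}
\frac{q(x)}{\prod_jx_j}\ge e^{\Lambda+O(k)}\det(I+\Sigma^x)^{-1/2},\qquad\text{where }\Lambda=\log\frac{p(x)}{\prod_jx_j}.
\end{equation}

We show that $\Lambda$ pays for any growth of the determinant. Because $Q$ is doubly stochastic,
\[
\Lambda=\KL(Q\|Q^x)\ge\sum_{i,j}\Big(\sqrt{Q_{ij}}-\sqrt{Q^x_{ij}}\Big)^2.
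\]
For $j\in S_a$ put $g_j=\Gamma^{-1/2}e_a$, so that $|g_j|\le1$, and let $\bar g_i=\sum_jQ_{ij}g_j$. Using $Q^x_{ij}\le2Q_{ij}+2(\sqrt{Q_{ij}}-\sqrt{Q^x_{ij}})^2$,
\[
\tr\Gamma^{-1}\Sigma^x\le\sum_{i,j}Q^x_{ij}|g_j-\bar g_i|^2\le2\tr\Gamma^{-1}\Sigma^{\one}+8\Lambda\le2k+8\Lambda.
\]
By concavity of $\log\det$,
\[
\log\det(I+\Sigma^x)\le\log\det(4\Gamma)+\tfrac14\tr\Gamma^{-1}(I+\Sigma^x)-k\le\log\det\Gamma+2k+2\Lambda.
\]
So the right side of \eqref{eq:q} is at least $e^{O(k)}(\det\Gamma)^{-1/2}$. Combine this with \eqref{eq:blockvdw} and $n_a!/n_a^{n_a}\ge\sqrt{n_a}\,e^{-n_a}$.
\end{proof}

\subsection{Choosing the partition}

\begin{lemma}\label{lem:green}
The matrix $H$ is positive definite, and $(H^{-1})_{jj}\le8$ for every $j$.
\end{lemma}

\begin{proof}
Both claims follow if $f_j^2\le8f^\top Hf$ for all $f$ and $j$. Suppose instead that $f^\top Hf\le1$ and $f_j=\tau>\sqrt8$. Let $g=\max(f-\tau/2,0)$, and let $S$ be its support. Since $L$ is a Laplacian, $g^\top Lg\le f^\top Lf\le1$. Also $|g|^2\ge\tau^2/4>2$. As $B\succeq0$,
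\[
|g|^2\sum_{l\in S}B_{ll}\ge g^\top Bg\ge|g|^2-1>\frac{|g|^2}2.
\]
Hence $f^\top Df\ge\frac{\tau^2}4\sum_{l\in S}B_{ll}>1$, a contradiction.
\end{proof}

The next proof uses the greedy facility location algorithm of Mettu and Plaxton \cite{MP03}. The idea of bounding its cost by a sum of radii is from \cite{BCIS05}.

\begin{lemma}\label{lem:partition}
There is a partition into $k\le48r$ blocks such that $1/\det H\le e^{O(r)}\det G/\det\Gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: embedding.} Let $h_1\le\dots\le h_N$ and $b_1\ge\dots\ge b_N$ be the eigenvalues of $H$ and $B$. Then $h_i\ge1-b_i$. So the number $d$ of indices with $h_i<1/2$ is at most $2r$, and for $i>d$ we have $h_i\ge\max(1/2,1-b_i)\ge e^{-2b_i}$. Let $\Phi$ be the $N\times d$ matrix whose $i$th column is the $i$th orthonormal eigenvector of $H$ times $h_i^{-1/2}$. Empty determinants are $1$. Then
\begin{equation}\label{eq:Phi}
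1/\det H\le e^{2r}\det(\Phi^\top\Phi),\qquad \tr\Phi^\top L\Phi\le d.
\end{equation}
Since $\Phi\Phi^\top\preceq H^{-1}$, the rows $\phi_j$ of $\Phi$ satisfy $|\phi_j|^2\le8$.

\emph{Step 2: clustering.} Let $t_j$ be the least $t>0$ with $t\cdot\#\{l:|\phi_l-\phi_j|^2\le t\}\ge1$, and let $\mathcal B_j=\{l:|\phi_l-\phi_j|^2\le t_j\}$. Put $c_j=\sum_lB_{jl}|\phi_l-\phi_j|^2$. By Markov's inequality, the indices $l$ with $|\phi_l-\phi_j|^2\le2c_j$ carry at least half the mass of row $j$ of $B$. Since $\sum_lB_{jl}^2=(B^2)_{jj}\le B_{jj}$, Cauchy--Schwarz shows that there are at least $1/(4B_{jj})$ such indices. Thus $t_j\le2c_j+4B_{jj}$. As $\sum_jc_j=2\tr\Phi^\top L\Phi\le4r$, we obtain
\[
\sum_jt_j\le12r.
\]

Process the indices in non-decreasing order of $t_j$. If some existing center is within distance $2\sqrt{t_j}$ of $\phi_j$, add $j$ to its block. Otherwise make $j$ the center of a new block. The sets $\mathcal B_j$ of distinct centers are then disjoint. Moreover, if $j$ is a center and $l\in\mathcal B_j$, then $t_l>t_j/4$. Otherwise $l$ would have been processed before $j$, and its center would be within $\sqrt{t_j}+2\sqrt{t_l}\le2\sqrt{t_j}$ of $\phi_j$. Hence $\sum_{l\in\mathcal B_j}t_l\ge1/4$ for each center, and $k\le48r$.

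Let $Z$ be the $k\times d$ matrix whose rows are the vectors $\phi_j$ of the centers. Then
\[
\Phi=WZ+E,\qquad \|E\|_F^2\le48r,\qquad \|Z\|_F^2\le8k.
\]

\emph{Step 3: determinants.} For $X,Y\succeq0$ we have $\det(I+X+Y)\le\det(I+X)e^{\tr Y}$ and
\[
\det(I+XY)\le\det(I+(I+X)Y)=\det(I+X)\det((I+X)^{-1}+Y)\le\det(I+X)e^{\tr Y}.
\]
Since $\Phi^\top\Phi\preceq2(I+Z^\top GZ+E^\top E)$, the first inequality gives
\[
\det(\Phi^\top\Phi)\le e^{O(r)}\det(I+Z^\top GZ).
\]
Now take $X=\Gamma^{-1/2}G\Gamma^{-1/2}$ and $Y=\Gamma^{1/2}ZZ^\top\Gamma^{1/2}$, so that $\det(I+Z^\top GZ)=\det(I+XY)$. From $\Gamma\preceq I+G\preceq2G$ we get $X\succeq I/2$, so $\det(I+X)\le3^k\det G/\det\Gamma$. Finally,
\[
\tr Y=\|Z\|_F^2+\tr(\Phi-E)^\top L(\Phi-E)\le8k+2d+2\|E\|_F^2=O(r).
\]
The second inequality and \eqref{eq:Phi} complete the proof.
\end{proof}

\section{Upper bound for the permanent}\label{sec:upper}

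We bound $\perm(Q)$ by an integral in $O(r)$ complex variables and then estimate that integral. Let the columns of the real $N\times d$ matrix $V$ be orthonormal right singular vectors for all singular values of $Q$ that exceed $1/64$. Then $1\le d\le4096r$. For $y\in\C^N$ put
\[
R(y)=\sum_j(|y_j|-1)^2.
\]
Throughout this section $y$ stands for $Vz$, with $z\in\C^d$.

\begin{lemma}\label{lem:integral}
$\displaystyle\perm(Q)\le e^{-N+O(r)}\int_{\C^d}\exp\Big(-\frac{y^*Hy}{64}-\frac{R(y)}{32}\Big)dz$.
\end{lemma}

\begin{proof}
Let $\Pi=I-VV^\top$, and let $z$ have density $\pi^{-d}e^{-|z|^2}$. Then
\begin{equation}\label{eq:wick}
\perm(Q)=\E_z\Big[\prod_j\Big(\bar y_j+\frac\partial{\partial\xi_j}\Big)p(y+\Pi\xi)\Big|_{\xi=0}\Big].
\end{equation}
Indeed, Gaussian integration by parts turns the factor $\bar y_j$ into the derivative of $p$ in direction $VV^\top e_j$, while $\partial/\partial\xi_j$ is the derivative in direction $\Pi e_j$. Their sum is $\partial_j$, and $\partial_1\cdots\partial_Np$ is the constant $\perm(Q)$.

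Fix $z$. We choose independent random variables $\xi_j\in\C$ and weights $\omega_j$ such that $\E[\omega_jg(\xi_j)]=\bar y_jg(0)+g'(0)$ for every polynomial $g$.
\begin{itemize}
\item If $|y_j|\ge1/2$, let $\xi_j=2e^{\ii\theta}/\bar y_j$, where $\theta$ has density $(1+\cos\theta)/2\pi$, and let $\omega_j=\bar y_j$.
\item If $|y_j|<1/2$, let $\xi_j$ be uniform on the circle $|\xi_j|=16$, and let $\omega_j=\bar y_j+1/\xi_j$.
\end{itemize}
With $s=|y_j|$, in both cases
\begin{equation}\label{eq:site}
|\xi_j|\le16,\qquad |\E\xi_j-y_j|\le3|s-1|,\qquad |\omega_j|\le\exp\Big(\frac{s^2-1}2-\frac{(s-1)^2}8\Big).
\end{equation}
In the first case this follows from $|\E\xi_j-y_j|=|1/s-s|$ and $s\le e^{s-1}$. In the second, $\E\xi_j=0$ and $(s+\frac1{16})e^{-s^2/2}\le\frac9{16}e^{-1/8}\le e^{-5/8}$.

The bracket in \eqref{eq:wick} equals $\E_\xi[p(y+\Pi\xi)\prod_j\omega_j]$. The vectors $Qy$ and $Q\Pi\xi$ are orthogonal, so the inequality $s\le e^{(s^2-1)/2}$ gives
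\[
|p(y+\Pi\xi)|\le\exp\big(\tfrac12(|Qy|^2+|Q\Pi\xi|^2-N)\big).
\]
Put $\eta=\xi-\E\xi$. Since $\Pi y=0$ and $Q\Pi$ has operator norm at most $1/64$, \eqref{eq:site} implies
\[
\tfrac12|Q\Pi\xi|^2\le|Q\Pi\eta|^2+|Q\Pi(\E\xi-y)|^2\le|Q\Pi\eta|^2+R(y)/16.
\]
Let $u$ be the real or the imaginary part of $\eta$, and let $\gamma$ be a standard real Gaussian vector. The entries of $u$ are independent, centered, and confined to intervals of length $32$. Hoeffding's lemma gives
\[
\E e^{2|Q\Pi u|^2}=\E e^{2\ip\gamma{Q\Pi u}}\le\E e^{512|\Pi Q^\top\gamma|^2}=\det(I-1024\,Q\Pi Q^\top)^{-1/2}\le e^{1024r},
\]
where we used $1024\,Q\Pi Q^\top\preceq I/4$. By Cauchy--Schwarz, $\E e^{|Q\Pi\eta|^2}\le e^{1024r}$. Collecting these bounds and using $|z|=|y|$,
\[
\perm(Q)\le e^{-N+O(r)}\int_{\C^d}\exp\Big(-\frac{y^*Ly}2-\frac{R(y)}{16}\Big)dz.
\]
Finally $B_{jj}\le1$ gives $y^*Dy\le2r+2R(y)$. So $R(y)/32\ge y^*Dy/64-r/32$, and the lemma follows.
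\end{proof}

Dropping $R$ from this integral would give $\det(V^\top HV)^{-1}$. Keeping it halves the exponent.

\begin{lemma}\label{lem:half}
For every real positive definite $d\times d$ matrix $M$,
\[
\int_{\C^d}e^{-z^*Mz-R(y)/32}dz\le e^{O(d)}\det(M)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Choose a set $S$ of $d$ rows of $V$ with probability $\det(V_S)^2$. These probabilities sum to one by the Cauchy--Binet formula. Let $\ell_j=\Pr[j\in S]$, so that $\sum_j\ell_j=d$. By Jensen's inequality,
\[
\E_S\log\frac{\prod_{j\in S}\ell_j}{\det(V_S)^2}\le\log\sum_{|S|=d}\prod_{j\in S}\ell_j\le\log\frac{d^d}{d!}\le d.
\]
For each $S$ of positive probability define
\[
J_S(z)=|\det V_S|\prod_{j\in S}\frac{|\sin\arg y_j|}{\sqrt{\ell_j}}\exp\Big(-\frac{(|y_j|-1)^2}{32\ell_j}\Big).
\]
Let $\psi$ be a uniform angle, so that $\E\log|\sin\psi|=-\log2$. For almost every $z$,
\[
\log\E_{S,\psi}J_S(e^{\ii\psi}z)\ge\E_{S,\psi}\log J_S(e^{\ii\psi}z)\ge-\frac d2-d\log2-\frac{R(y)}{32}.
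\]
The measure $e^{-z^*Mz}dz$ is invariant under $z\mapsto e^{\ii\psi}z$. It therefore suffices to bound $\int e^{-z^*Mz}J_S(z)\,dz$ for each $S$.

Write $z=a+\ii b$, so that $z^*Mz\ge a^\top Ma$. Fix $a$, and change variables from $b$ to $V_Sb=(\operatorname{Im}y_j)_{j\in S}$. This absorbs the factor $|\det V_S|$. With $\operatorname{Re}y_j$ fixed, the map $\operatorname{Im}y_j\mapsto|y_j|$ is at most two-to-one, and its derivative has absolute value $|\sin\arg y_j|$. Hence
\[
\int_{\R^d}J_S(a+\ii b)\,db\le\prod_{j\in S}\frac2{\sqrt{\ell_j}}\int_\R e^{-(s-1)^2/(32\ell_j)}ds=\big(2\sqrt{32\pi}\big)^d.
\]
The remaining integral is $\int e^{-a^\top Ma}da=\pi^{d/2}\det(M)^{-1/2}$.
\end{proof}

\section{Combining everything together}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
By \eqref{eq:scaling} we must show that $\perm(Q)=e^{-N+O(r)}\det(H)^{-1/2}$. Lemmas~\ref{lem:block} and~\ref{lem:partition} give the lower bound. Lemmas~\ref{lem:integral} and~\ref{lem:half}, with $M=V^\top HV/64$, give
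\[
\perm(Q)\le e^{-N+O(r)}\det(V^\top HV)^{-1/2}.
\]
Complete $V$ to an orthogonal matrix $[V\;V']$. By Fischer's inequality and $H\preceq I+D$,
\[
\det H\le\det(V^\top HV)\det(V'^\top HV')\le\det(V^\top HV)\,e^r.
\]
This proves the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
A matching algorithm decides whether $\perm(A)=0$. If it is not zero, the ellipsoid method maximizes the concave function $\mathrm U(A,\cdot)$ to any inverse polynomial additive error in polynomial time. By \eqref{eq:UKL} and Pinsker's inequality in each row, $\mathrm U(A,Q)-\mathrm U(A,P)\ge\frac12\|P-Q\|_F^2$. So we also obtain $Q$ to inverse polynomial accuracy. Lemma~\ref{lem:green} gives $H\succeq I/(8N)$, so this determines $\det H$ within a constant factor. Output $\ssink(A)\det(H)^{-1/2}$, and apply Theorem~\ref{thm:perm} and \eqref{eq:rank}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
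The diagonal entries of $H$ equal one, so $\Delta\ge0$ by Hadamard's inequality. Let $\varepsilon=r/N$, and let $b_i$ be the eigenvalues of $B$. By Lemma~\ref{lem:green} and the inequality $1-b+\varepsilon\ge\varepsilon^b$ for $b\in[0,1]$,
\[
e^{8r}\det H\ge\det(H+\varepsilon I)\ge\prod_i(1-b_i+\varepsilon)\ge\varepsilon^r.
\]
This is the upper bound on $\Delta$.

Put $\varphi(s)=(1-s)\log(1-s)+s$, which lies in $[s^2/2,s^2]$ for $s\in[0,1]$. By \eqref{eq:UKL},
\[
\log\frac{\bethe(A)}{\ssink(A)}=\max_P\sum_{i,j}\Big[\varphi(P_{ij})-\Big(P_{ij}\log\frac{P_{ij}}{Q_{ij}}-P_{ij}+Q_{ij}\Big)\Big].
\]
The choice $P=Q$ gives at least $r/2$. The inner parenthesis is always non-negative, and it is at least $P_{ij}$ when $P_{ij}\ge e^2Q_{ij}$. So each summand is at most $e^4Q_{ij}^2$, and the maximum lies in $[r/2,e^4r]$. Theorem~\ref{thm:perm} now gives the claim about the Bethe permanent.

The number $x=\log(\perm(A)/\ssink(A))$ satisfies $x\ge r/2$ by Lemma~\ref{lem:bethe}, and $x=\Delta/2+O(r)$ by Theorem~\ref{thm:perm}. Together these give $x=\Theta(r+\Delta)$.
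\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orient}]
The outdegree vector $X$ of the random orientation has mean $\alpha$ and covariance $L_z$. Its generating polynomial is a product of non-negative linear forms, so Theorem~\ref{thm:llt} estimates $\Pr[X=\alpha]$. It remains to check, as in \cite{BH10}, that each orientation $o\in\{0,1\}^E$ with outdegrees $\alpha$ has probability $e^{-h(z)}$.

If $z_e\in\{0,1\}$ then $o_e=z_e$, since otherwise moving $z$ toward $o$ would increase $h$ at an infinite rate. So $z+s(o-z)$ is feasible for small $s$ of either sign. Stationarity gives $\sum_e(o_e-z_e)\log\frac{z_e}{1-z_e}=0$, where the sum is over the edges with $0<z_e<1$. This says exactly that the log-probability of $o$ is $-h(z)$.
\end{proof}

\end{document}
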